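# Ridges of the Feasible Set and Surrogate Duality for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Surrogate duality for quasiconvex programs with convex constraints is characterized by a closedness condition, S-CCCQ. We determine the geometry behind this condition. Consider a convex system in $\mathbb R^n$ over a finite-dimensional nice cone, whose feasible set has interior points. We prove that S-CCCQ holds if and only if a planar condition holds on each ridge of the feasible set, where ridges are certain two-dimensional faces of the cone of valid inequalities. This criterion characterizes nice cones. We then determine all closed convex sets with interior points, in a locally convex space, for which surrogate duality holds under *every* description by finitely many continuous convex inequalities. In $\mathbb R^n$, $n\ge2$, they include each such set whose nonsmooth boundary points have zero $(n-2)$-dimensional measure, for example the positive semidefinite cone. We also give the corresponding classification for $k$ continuous quasiconvex inequalities.

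**Key words:** *surrogate duality, quasiconvex programming, constraint qualification, ridge, nice cone.*

**Mathematics Subject Classification:** *90C26, 90C46, 52A20.*

## 1 Introduction

Most duality theorems need a constraint qualification, and much work has gone into finding the weakest one. For Lagrange duality in convex programming, necessary and sufficient conditions were given by Jeyakumar [7], by Goberna, Jeyakumar and López [5], and by Li, Ng and Pong [8]. Such a condition typically says that a cone generated by multipliers is closed. This leaves a second problem, namely to recognize from the geometry of the system when the cone is closed. Pataki [11] solved that problem for linear conic systems over nice cones.

Surrogate duality aggregates the constraints into one inequality and applies to quasiconvex objectives, see [4, 6, 9, 13]. Suzuki and Kuroiwa [16] characterized surrogate strong duality by the closed cone constraint qualification S-CCCQ. They also characterized surrogate min-max duality for convex objectives by a pointwise condition, S-BCQ. In [17] they proved that S-CCCQ characterizes min-max duality for quasiconvex objectives as well, and they separated it from the Lagrangian conditions by examples. However, S-CCCQ amounts to duality for all linear objectives. It does not show where duality can fail, or whether it can fail at all on a given feasible set.

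This paper answers these questions in terms of the *ridges* of the feasible set $A$. For a full-dimensional polyhedron, ridges correspond to the faces of codimension two. Our main results assume that $A$ has interior points.

1. For a convex system in $\mathbb R^n$ over a finite-dimensional nice cone, S-CCCQ fails exactly when two explicit planar cones are separated within some ridge. Over any other finite-dimensional cone this criterion is false (Theorem 3.7).

2. In a locally convex space, every finite system of continuous convex inequalities describing $A$ satisfies S-CCCQ if and only if $A$ has no *essential* ridge (Theorem 4.2). In $\mathbb R^n$, singularities of codimension at least three are therefore harmless (Corollary 4.3). In contrast, Lagrange duality fails for some description of every proper closed convex subset of $\mathbb R^n$.

3. In $\mathbb R^n$, each essential ridge is the only obstruction for some system of two convex inequalities (Theorem 5.1). This identifies the feasible sets on which S-BCQ and S-CCCQ agree for all finite convex systems (Corollary 5.2).

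Theorem 3.3 and Remark 4.5 treat feasible sets in $\mathbb R^n$ without interior points. Theorems 3.4 and 4.4 treat nonconvex constraints. To our knowledge, these characterizations are new.

Several tools are borrowed. Singling out the constraints that vanish on $A$ goes back at least to Wolkowicz [18], and Lemma 3.6 is a form of the facial reduction of Borwein and Wolkowicz [2]. The dimension count in Lemma 4.1 is that of Dubins [3]. Corollary 4.3 is related to the propagation of singularities studied by Albano and Cannarsa [1]. Squaring a constraint to remove its Lagrange multipliers is the device behind the examples in [17].

Section 2 fixes notation. Section 3 proves the ridge criterion, and Section 4 classifies the feasible sets that need no constraint qualification. Section 5 contains comparisons and examples.

## 2 Preliminaries

Let $X$ be a real locally convex Hausdorff space, and give $X^*$ the $w^*$-topology. We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{co}$, $\operatorname{cone}$ and $\operatorname{ext}$ for the closure, interior, relative interior, convex hull, convex conical hull and set of extreme points. The normal cone of $D$ at $x$ is $N_D(x)$, the support function of $D$ is $\delta_D^*$, and $t_+=\max\{t,0\}$. A *face* of a convex set $Q$ is a nonempty convex subset that contains each segment of $Q$ whose relative interior it meets.

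A *convex system* $\{g(x)\in-K\mid x\in C\}$ consists of a closed convex set $C\subset X$, a closed convex cone $K$ in a normed space $Y$, and a continuous $K$-convex map $g:X\to Y$. The system *describes* its feasible set $A=C\cap g^{-1}(-K)$, which we assume nonempty. A *system of $m$ inequalities* has $K=\mathbb R^m_+$ and $C=X$. Let $K^+$ be the positive polar cone, and put
$$B_\lambda=\{x\in C\mid\lambda\circ g(x)\le0\},\qquad\lambda\in K^+.$$
*Surrogate strong duality* holds for $f:X\to\overline{\mathbb R}$ if
$$\inf_{x\in A}f(x)=\max_{\lambda\in K^+}\inf_{x\in B_\lambda}f(x).$$
When $f$ attains its minimum on $A$, this equality is called *surrogate min-max duality*.

We identify $(v,\alpha)\in X^*\times\mathbb R$ with the affine function $p=v-\alpha$. The cone of valid inequalities of a set $D$ is
$$P(D)=\{p\mid p\le0\text{ on }D\}=\operatorname{epi}\delta_D^*.$$
Put
$$P=P(A),\qquad P_x=\{p\in P\mid p(x)=0\}\quad(x\in A),\qquad S=\bigcup_{\lambda\in K^+}P(B_\lambda).$$
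Then $S\subset P$, and $P_x$ is a face of $P$ isomorphic to $N_A(x)$. In this notation, *S-CCCQ* means $S=P$, and *S-BCQ at $x$* means $P_x\subset S$, see [17]. *S-BCQ* means S-BCQ at every $x\in A$.

**Lemma 2.1** ([16, 17]). *For a convex system, S-CCCQ is equivalent to each of the following:*

(i) *surrogate strong duality holds for all upper semicontinuous (usc) quasiconvex $f$;*

(ii) *surrogate min-max duality holds for all usc quasiconvex $f$ attaining their minimum on $A$.*

*S-BCQ is equivalent to surrogate min-max duality for all real-valued continuous convex $f$ attaining their minimum on $A$.*

**Remark 2.2.** For arbitrary $C$ and $g$, the equality $S=P$ restates surrogate strong duality for all $f\in X^*$. If $A$ is convex, it yields duality for every usc quasiconvex $f$. Indeed, the open convex set $\{f<\inf_Af\}$ misses $A$, so some $p\in P$ is positive on it. Any $\lambda$ with $p\in P(B_\lambda)$ is then optimal.

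We use Slater's theorem in the following form.

**Lemma 2.3** ([10, Section 8.3]). *Let $G$ be a closed convex cone in a finite-dimensional space, and let $h$ be $G$-convex on a convex set $D$. Suppose that $-h(\hat x)\in\operatorname{int}G$ for some $\hat x\in D$. If an affine function $p$ is nonpositive on $\{x\in D\mid h(x)\in-G\}$, then $p\le\mu\circ h$ on $D$ for some $\mu\in G^+$.*

The next two notions are used only when $\dim Y<\infty$. The cone $K$ is *nice* if $G^+=K^++G^\perp$ for each face $G$. Every face of a nice cone is exposed [12, Theorem 3]. The cone $K$ is *projectionally exposed* if, for each face $G$, there is a linear projection $\pi$ of $Y$ onto $\operatorname{span}G$ with $\pi(K)=G$. Such a cone is nice, since $\mu=\mu\circ\pi+(\mu-\mu\circ\pi)$ for $\mu\in G^+$. Examples are $\{0\}$, $\mathbb R^m_+$, second-order cones, positive semidefinite cones, and their finite products.

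Whenever $\operatorname{int}A\ne\emptyset$, we translate so that $0\in\operatorname{int}A$. The polar
$$A^\circ=\{v\in X^*\mid v\le1\text{ on }A\}$$
is then compact, and $v\mapsto v-1$ identifies it with a base of $P$. Faces of $A^\circ$ of dimension $d$ correspond to faces of $P$ of dimension $d+1$, and the point $0$ corresponds to the constant function $-1$.

## 3 A Constraint Qualification on the Ridges of the Feasible Set

Call $\lambda\in K^+$ *degenerate* if $\lambda\circ g\ge0$ on $C$. Let $B$ be the intersection of the sets $B_\lambda$ over all degenerate $\lambda$, so that $A\subset B\subset C$. Define
$$M=\{p\mid p\le\lambda\circ g\text{ on }C\text{ for some }\lambda\in K^+\},\qquad N=P(B).$$
Both are convex subcones of $P$ containing $-1$, and $N$ is closed. The equality $M=P$ is the condition CCCQ for Lagrange strong duality [7].

We begin with two lemmas. The first is an elementary consequence of Slater's theorem.

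**Lemma 3.1.** *For a convex system in which $X$ or $Y$ is finite-dimensional, $S=M\cup N$.*

*Proof.* Clearly $M\subset S$. If $\lambda$ is degenerate, then $P(B_\lambda)\subset N$. Otherwise, Lemma 2.3 applied to $\lambda\circ g$ on $C$ gives $P(B_\lambda)\subset M$. It remains to find $\bar\lambda$ with $B_{\bar\lambda}=B$.

If $\dim Y<\infty$, take $\bar\lambda$ in the relative interior of the convex cone of degenerate multipliers. For each degenerate $\lambda$ there is $\varepsilon>0$ such that $\bar\lambda-\varepsilon\lambda$ is degenerate. Hence $B_{\bar\lambda}\subset B_\lambda$.

If $\dim X<\infty$, the open sets $\{\lambda\circ g>0\}$, with $\lambda$ degenerate and $\|\lambda\|\le1$, cover $C\setminus B$. Take a countable subcover, given by $\lambda_1,\lambda_2,\dots$, and put $\bar\lambda=\sum_j2^{-j}\lambda_j$. □

For $X=\mathbb R^n$, let $\ell$ be the codimension of the affine hull of $A$. The lineality space $L$ of $P$ consists of the affine functions vanishing on $A$, so $\dim L=\ell$.

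**Lemma 3.2.** *Let $X=\mathbb R^n$, and let $U,V\subset\mathbb R^{n+1}$ be convex, with $U$ closed. Every face of $P$ not contained in $U\cup V$ contains a face of dimension at most $\ell+2$ that is not contained in $U\cup V$.*

*Proof.* Inside the given face, choose a face $F\not\subset U\cup V$ of least dimension. Its relative boundary is a union of smaller faces, so it lies in $U\cup V$. Hence there is $q\in\operatorname{ri}F\setminus(U\cup V)$.

Suppose that $\dim F\ge\ell+3$. Then $q\notin L$, and we can choose a linear complement $H$ of $L$ containing $q$. We have $F=L+(F\cap H)$, where $F\cap H$ is a pointed closed cone of dimension at least three. Let $Q$ be a compact base of this cone through $q$. Then $\dim Q\ge2$, $q\in\operatorname{ri}Q$, and the relative boundary of $Q$ lies in $U\cup V$.

Put $V'=\operatorname{cl}(V\cap Q)$. We claim that $\operatorname{ri}Q\subset U\cup V'$. If $r\in\operatorname{ri}Q$ lies in neither set, there are linear functionals $a,b$ with
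$$a(u-r)<0\quad(u\in U),\qquad b(u-r)<0\quad(u\in V').$$
Since $\dim Q\ge2$, there is $d\ne0$ parallel to $Q$ with $a(d)=0$. Changing its sign if necessary, we have $b(d)\ge0$. The ray $r+\mathbb R_+d$ then misses $U\cup V'$. This is impossible because the ray meets the relative boundary of $Q$, and the claim follows.

Thus $\operatorname{ri}Q\setminus U$ is a neighborhood of $q$ in the affine hull of $Q$, and it is contained in $V'$. A finite-dimensional convex set has the same relative interior as its closure. Hence $q\in V$, a contradiction. □

Taking $U=N$ and $V=M$, we obtain a reduction that needs no assumption on the cone $K$ or on the interior of $A$.

**Theorem 3.3.** *A convex system in $\mathbb R^n$ satisfies S-CCCQ if and only if $S$ contains every face of $P$ of dimension at most $\ell+2$. It satisfies S-BCQ at $x$ if and only if $S$ contains every such face lying in $P_x$.*

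The same reduction holds for two completely arbitrary constraints. This covers two quasiconvex inequalities, and also integer programs with two rows.

**Theorem 3.4.** *Let $C\subset\mathbb R^n$ and $g=(g_1,g_2):C\to\mathbb R^2$ be arbitrary, with $K=\mathbb R^2_+$ and $A\neq\emptyset$. Then $S=P$ if and only if $S$ contains every face of $P$ of dimension at most $\ell+2$.*

*Proof.* For $t\in[0,1]$, put $g^t=(1-t)g_1+tg_2$ and
$$U_t=P(\{x\in C\mid g^s(x)\le0\ \ \forall s\in[0,t]\}),$$
$$V_t=P(\{x\in C\mid g^s(x)\le0\ \ \forall s\in[t,1]\}).$$
These are closed convex cones, with $U_t$ increasing and $V_t$ decreasing in $t$. Since $g^s(x)$ is monotone in $s$, we have $S=\bigcup_t(U_t\cap V_t)$.

Let $p\in P\setminus S$. The set $J=\{t\mid p\notin U_t\}$ is an initial interval of $[0,1]$, possibly empty. Put $U=\bigcup_{t\in J}U_t$ and $V=\bigcup_{t\notin J}V_t$. These sets are convex, $S\subset U\cup V$, and $p\notin U\cup V$. Either $J$ has a largest element or its complement has a least element, so one of $U,V$ is closed. Lemma 3.2 gives a face of dimension at most $\ell+2$ not contained in $S$. The converse is trivial. □

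We now make the criterion explicit for convex systems.

**Definition 3.5.** Suppose that $\operatorname{int}A\ne\emptyset$. A *ridge* of $A$ is a two-dimensional face $F$ of $P$ with $-1\notin F$. Equivalently, it is an edge of $A^\circ$ not containing $0$. A ridge $F$ is *broken* if
$$F\cap M\ne\{0\},\qquad F\cap N\ne\{0\},\qquad\operatorname{cl}(F\cap M)\cap N=\{0\}.$$
The system satisfies the *ridge constraint qualification for surrogate duality (S-RCQ)* if no ridge is broken.

For a ridge contained in $P_x$, this is a first-order condition. Under the identification of $P_x$ with $N_A(x)$, the cones $N\cap P_x$ and $M\cap P_x$ become
$$N_B(x)\qquad\text{and}\qquad N_C(x)+\bigcup\{\partial(\lambda\circ g)(x)\mid\lambda\in K^+,\ \lambda\circ g(x)=0\}.\tag{3.1}$$
For a finite system of inequalities with $\operatorname{int}A\neq\emptyset$, the set $B$ is defined by those inequalities whose functions vanish identically on $A$.

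**Lemma 3.6.** *Consider a convex system with $\operatorname{int}A\ne\emptyset$ and $\dim Y<\infty$.*

(i) *If $K$ is nice, then $P=M+N$.*

(ii) *If $K$ is projectionally exposed, there is a closed convex set $D$ with $A=B\cap D$ and $P(D)\subset M$.*

*Proof.* Let $G$ be the face of $K$ with $-g(0)\in\operatorname{ri}G$. For $x\in A$, write $0=\theta x+(1-\theta)x'$ with $x'\in A$ and $0<\theta<1$. By $K$-convexity,
$$-g(0)\in\theta(-g(x))+(1-\theta)(-g(x'))+K.$$
Since $G$ is a face, $-g(x)\in G$.

In both cases $K$ is nice, so $G=K\cap\ker\lambda_0$ for some $\lambda_0\in K^+$. The convex function $\lambda_0\circ g$ vanishes on $A$. It therefore has a local, hence global, minimum at $0$. Thus $\lambda_0$ is degenerate, and $\lambda_0\circ g=0$ on $B$.

For $x\in B$, choose $\theta\in(0,1)$ with $\theta x\in A$. Then
$$\theta g(x)+(1-\theta)g(0)-g(\theta x)\in K\cap\ker\lambda_0=G.$$
Consequently $g(B)\subset\operatorname{span}G$. Since $K\cap\operatorname{span}G=G$, the map $g|_B$ is $G$-convex, and $A=\{x\in B\mid g(x)\in-G\}$.

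(i) Let $p\in P$. Lemma 2.3, applied in $\operatorname{span}G$, gives $\mu\in G^+$ with $p\le\mu\circ g$ on $B$. By niceness, some $\lambda\in K^+$ agrees with $\mu$ on $\operatorname{span}G$. The continuous convex function $\lambda\circ g-p$ is nonnegative on $B$. The sandwich theorem gives a continuous affine $r$ with $r\le\lambda\circ g-p$ on $X$ and $r\ge0$ on $B$. Hence $p=(p+r)+(-r)\in M+N$.

(ii) Let $\pi$ be the projection associated with $G$, and put $D=\{x\in X\mid\pi g(x)\in-G\}$. The map $\pi g$ is $G$-convex and agrees with $g$ on $B$. Hence $D$ is closed and convex, and $A=B\cap D$. For $p\in P(D)$, Lemma 2.3 gives $p\le\mu\circ\pi\circ g$ with $\mu\in G^+$. Since $\mu\circ\pi\in K^+$, we have $p\in M$. □

The following theorem is our first main result.

**Theorem 3.7.** *Let $K$ be a closed convex cone in a finite-dimensional space. The following statements are equivalent:*

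(i) *$K$ is nice;*

(ii) *for every $n$ and every convex system in $\mathbb R^n$ over $K$ with $\operatorname{int}A\ne\emptyset$, S-CCCQ is equivalent to S-RCQ.*

*When they hold, such a system satisfies S-BCQ at $x\in A$ if and only if no ridge contained in $P_x$ is broken.*

*Proof.* A broken ridge $F$ is never contained in $S=M\cup N$. Indeed, $\operatorname{cl}(F\cap M)$ and $N$ meet a base segment of $F$ in disjoint nonempty closed sets, and such sets cannot cover a segment.

Assume (i). By Theorem 3.3, both (ii) and the last assertion follow once we show that every face $F\not\subset S$ of dimension at most two is a broken ridge.

By Lemma 3.6(i), every extreme ray of $P$ lies in $M$ or in $N$. Hence $F$ is two-dimensional, say $F=\operatorname{cone}\{e,e'\}$. Neither $M$ nor $N$ contains both generators, so we may assume that $e\in N$ and $e'\in M$.

Suppose that $0\ne z\in\operatorname{cl}(F\cap M)\cap N$. After scaling, $z\in[e,e']$. Then $[e,z]\subset N$ and $[z,e']\setminus\{z\}\subset M$, which contradicts $F\not\subset S$. Thus $\operatorname{cl}(F\cap M)\cap N=\{0\}$. Since $-1\in M\cap N$, this also gives $-1\notin F$. Therefore $F$ is a broken ridge.

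Conversely, suppose that $K$ is not nice. Choose a face $G$ and $\mu\in G^+\setminus(K^++G^\perp)$. Let $X=C=\operatorname{span}G$ and $g(x)=-x$. Then $A=G$ has interior points in $X$. Every degenerate multiplier vanishes on $X$, so $N=\operatorname{cone}\{-1\}$ and no ridge is broken.

However, $p=-\mu|_X$ belongs to $P\setminus N$. It is not in $M$, because $-\mu\le-\lambda$ on the subspace $X$ forces $\mu-\lambda\in G^\perp$. Hence S-RCQ holds and S-CCCQ fails. □

## 4 Feasible Sets Which Need No Constraint Qualification

In this section, except in Remark 4.5, $A$ is a closed convex subset of a locally convex space $X$ with $0\in\operatorname{int}A$. Put $E=\operatorname{cl}\operatorname{ext}A^\circ$.

A ridge is *essential* if it is not contained in the closure of the union of the extreme rays of $P$. Equivalently, the corresponding edge of $A^\circ$ is not contained in $E$. More generally, for an integer $k\ge2$ we consider the condition

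$(R_k)$ every face of $A^\circ$ of dimension at most $k-1$ that does not contain $0$ lies in $E$.

Thus $(R_2)$ says that $A$ has no essential ridge.

If $A=A_1\cap\dots\cap A_k$ with each $A_i$ closed and convex, then the $A_i^\circ$ are compact. The bipolar theorem gives $A^\circ=\operatorname{co}\bigcup_iA_i^\circ$, and consequently
$$E\subset A_1^\circ\cup\dots\cup A_k^\circ.\tag{4.1}$$

**Lemma 4.1.** *Condition $(R_k)$ holds if and only if $P=\bigcup_iP(A_i)$ whenever $A$ is the intersection of $k$ closed convex sets $A_i$.*

*Proof.* The equality $P=\bigcup_iP(A_i)$ means that $A^\circ=\bigcup_iA_i^\circ$.

Assume $(R_k)$, and suppose that $v\in A^\circ\setminus\bigcup_iA_i^\circ$. Choose $x_i\in A_i$ with $v(x_i)>1$. The continuous concave function $\psi(u)=\min_iu(x_i)$ has maximum greater than $1$ on $A^\circ$. Let $u$ be an extreme point of its compact convex set of maximizers. The set
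$$Z=\{d\in X^*\mid u\pm\varepsilon d\in A^\circ\text{ for some }\varepsilon>0\}$$
is a linear subspace, and $F=A^\circ\cap(u+Z)$ is the smallest face containing $u$.

If $\dim Z\ge k$, some nonzero $d\in Z$ takes a common value $\beta$ at $x_1,\dots,x_k$. Then $\psi(u\pm\varepsilon d)=\psi(u)\pm\varepsilon\beta$. Maximality forces $\beta=0$, which contradicts the extremality of $u$. Hence $\dim F\le k-1$.

If $0\in F$, then $u\in Z$. This gives $(1+\varepsilon)u\in A^\circ$ for some $\varepsilon>0$, contrary to maximality. Hence $(R_k)$ applies and yields $u\in E$. Since $u(x_i)>1$ for all $i$, this contradicts (4.1).

Conversely, let $F$ be a face of dimension $d\le k-1$ with $0\notin F$, and let $c\in F\setminus E$. Then $d\ge1$, and $F$ is compact because it is the intersection of $A^\circ$ with its affine hull. Choose $x_1,\dots,x_d\in X$ that separate the points of this affine hull, and put $x_0=-\sum_{i=1}^dx_i$. For $i=0,\dots,d$, define
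$$h_i(u)=(u-c)(x_i),\qquad E_i=\{u\in E\mid h_i(u)=\max_jh_j(u)\},$$
$$A_i=\{x\in X\mid u(x)\le1\ \ \forall u\in E_i\}.$$
The compact sets $E_i$ cover $E$, so $\bigcap_iA_i=A$ by the Krein–Milman theorem. Since $\sum_jh_j=0$, we have $\max_jh_j>0$ on $F\setminus\{c\}$. Hence $h_i>0$ on $E_i\cap F$.

If $F\cap A_i^\circ$ is nonempty, it is a finite-dimensional compact face of $A_i^\circ=\operatorname{cl}\operatorname{co}(E_i\cup\{0\})$. By Milman's theorem its extreme points lie in $E_i\cup\{0\}$, and hence in $E_i\cap F$. Therefore $h_i>0$ on $F\cap A_i^\circ$. As $h_i(c)=0$, the point $c$ belongs to no $A_i^\circ$. Adding copies of $X$ brings the number of sets to $k$. □

Our second main result shows that, for convex constraints, the single condition $(R_2)$ governs all finite systems.

**Theorem 4.2.** *Let $A$ be a closed convex set with interior points in a locally convex Hausdorff space. The following statements are equivalent:*

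(i) *$A$ has no essential ridge;*

(ii) *whenever $A=A_1\cap A_2$ with $A_1,A_2$ closed and convex, $A_1\cup A_2$ is convex;*

(iii) *every convex system describing $A$ over a finite-dimensional projectionally exposed cone satisfies S-CCCQ;*

(iv) *every finite system of continuous convex inequalities describing $A$ satisfies S-CCCQ;*

(v) *every system of two continuous convex inequalities describing $A$ satisfies S-CCCQ.*

*Proof.* Let $A=A_1\cap A_2$. By separation, $P=P(A_1)\cup P(A_2)$ if and only if every segment joining $A_1$ to $A_2$ meets $A$. Since segments are connected, this holds if and only if $A_1\cup A_2$ is convex. Thus (i) and (ii) are equivalent by Lemma 4.1.

Assume (i), and consider a system as in (iii). Lemmas 3.6(ii), 4.1 and 3.1 give
$$P=P(B)\cup P(D)\subset N\cup M=S.$$
This proves (iii). The implications (iii) ⇒ (iv) ⇒ (v) are clear.

Assume (v), and let $A=A_1\cap A_2$. Let $\gamma_i$ be the Minkowski functional of $A_i$, which is continuous. Put
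$$g_1=(\gamma_1-1)_+^2,\qquad g_2=\gamma_2-1.$$
These functions describe $A$. Since $g(0)=(0,-1)$, a multiplier is degenerate exactly when $\lambda_2=0$. Hence $N=P(A_1)$.

Let $p\in P\setminus P(A_1)$. We show that $p\in P(A_2)$. After adding a nonnegative constant, we may assume that $\sup_Ap=0$. By (v) and Lemma 3.1, $p\le\lambda_1g_1+\lambda_2g_2$ for some $\lambda\ge0$.

Take $x\in A$, $y\in A_2$ and $0<t<1$. At the point $(1-t)x+ty$ we have $g_2\le0$ and $g_1\le t^2\gamma_1(y)^2$. Therefore
$$(1-t)p(x)+tp(y)\le\lambda_1t^2\gamma_1(y)^2.$$
Take the supremum over $x\in A$, divide by $t$, and let $t\downarrow0$. This gives $p(y)\le0$. Hence $P=P(A_1)\cup P(A_2)$, and Lemma 4.1 gives (i). □

In $\mathbb R^n$ there is a simple sufficient condition on the boundary of $A$. Put
$$\Sigma(A)=\{x\in A\mid\dim N_A(x)\ge2\},$$
and let $\mathcal H^{n-2}$ denote Hausdorff measure of dimension $n-2$.

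**Corollary 4.3.** *Let $A\subset\mathbb R^n$, $n\ge2$, be closed and convex with interior points. If $\mathcal H^{n-2}(\Sigma(A))=0$, then all statements of Theorem 4.2 hold.*

*Proof.* Suppose that they fail. By Lemma 4.1, there are closed convex sets with $A=A_1\cap A_2$, points $x_i\in A_i$, and a vector $v$ such that $v(x_i)>\delta_A^*(v)\ge0$ for $i=1,2$. Moving $v$ slightly toward a point of $\operatorname{ri}\operatorname{dom}\delta_A^*$, we may assume that $v$ lies in this relative interior. Moving one $x_i$ toward $0$, we may assume that $v(x_1)=v(x_2)$. We have $x_1\ne x_2$, since otherwise $x_1\in A$.

Let $\pi$ be the orthogonal projection onto $H=(x_2-x_1)^\perp$, and note that $v\in H$. A recession direction of $A$ in $\ker\pi$ is nonpositive on $\operatorname{dom}\delta_A^*$ and vanishes at $v$. It therefore vanishes on $\operatorname{dom}\delta_A^*$, so it is a lineality direction of $A$. Hence $\pi(A)$ is closed [14, Theorem 9.1].

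Let $\gamma$ be the Minkowski functional of $\pi(A)$ in $H$, and put $y_0=\pi(x_1)=\pi(x_2)$. Since $v(y_0)>\delta_A^*(v)$, we have $\gamma(y_0)>1$. For $y\in H$ near $y_0$, choose $u\in A^\circ\cap H$ with $u(y)=\gamma(y)$, and choose $x\in A$ with $\pi(x)=y/\gamma(y)$. Then $u(x)=1$.

Since $A^\circ$ is bounded, $u(x_1)=u(x_2)=u(y_0)>1$ when $y$ is close enough to $y_0$. By (4.1), $u$ is not an extreme point of $A^\circ$. Thus the face $\{u'\in A^\circ\mid u'(x)=1\}$ has more than one point, and $x\in\Sigma(A)$.

It follows that $\pi(\Sigma(A))$ contains a nonempty relatively open part of the boundary of $\pi(A)$ in $H$. Such a set has positive $\mathcal H^{n-2}$-measure. Since $\pi$ does not increase this measure, we have a contradiction. □

For quasiconvex constraints, the number of inequalities does matter.

**Theorem 4.4.** *Let $A$ be as in Theorem 4.2, and let $k\ge2$. The following statements are equivalent:*

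(i) *$A$ satisfies $(R_k)$;*

(ii) *for every description of $A$ by $k$ continuous quasiconvex inequalities, surrogate strong duality holds for all usc quasiconvex objectives.*

*Proof.* Assume (i), and put $A_i=\{g_i\le0\}$. The unit multipliers show that $P(A_i)\subset S$. Lemma 4.1 and Remark 2.2 give (ii).

If (i) fails, Lemma 4.1 gives $A=\bigcap_{i=1}^kA_i$, $v\in A^\circ$, and $x_i\in A_i$ with $v(x_i)>1$. After moving each $x_i$ slightly toward $0$, the Minkowski functionals satisfy $\gamma_i(x_i)<1$. Put
$$g_i(x)=\min\left\{\frac{\gamma_i(x)-1}{1-\gamma_i(x_i)},\ \frac1k\right\}.$$
These continuous quasiconvex functions describe $A$. Given $\lambda\ge0$, let $\lambda_i$ be its largest coordinate. Then
$$\lambda\circ g(x_i)\le-\lambda_i+\frac{k-1}{k}\lambda_i\le0.$$
Hence $v-1\notin S$, and duality fails for $f=-v$. □

**Remark 4.5.** In $\mathbb R^n$ the classification for convex inequalities can be completed. *A nonempty closed convex set with empty interior satisfies statement (iv) of Theorem 4.2 if and only if it is a hyperplane.*

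Choose coordinates $(z,t)$ with $A=A_0\times\{0\}$. Suppose that $A$ is the whole hyperplane. Then each set $\{g_i\le0\}$ has the form $\{t\in I_i\}$, where the finitely many closed intervals $I_i$ intersect in $\{0\}$. Thus $\pm t\in S$, and it follows that $S=P$.

Otherwise, describe $A$ by $g_1=t_+^2$ and $g_2=\operatorname{dist}(z,A_0)^2-t$. Take $z_1\notin A_0$ with nearest point $z_0\in A_0$, and put $p=\langle z_1-z_0,z-z_0\rangle\in P$. Every $B_\lambda$ contains a point $(z_0+s(z_1-z_0),t)$ with $s>0$. Indeed, if $\lambda_2=0$, take $t=0$. If $\lambda_2>0$, take $t>0$ with $\lambda_1t^2<\lambda_2t$ and then take $s$ small. Hence $p\notin S$.

## 5 Comparisons

We first ask whether S-RCQ tests more ridges than necessary. Over a projectionally exposed cone, an inessential ridge is never broken, because it lies in $S$ by Lemma 3.6(ii) and (4.1). In $\mathbb R^n$, no other ridge can be omitted.

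**Theorem 5.1.** *Let $A\subset\mathbb R^n$ be closed and convex with interior points, and let $F$ be an essential ridge. There is a system of two convex inequalities describing $A$ whose only broken ridge is $F$.*

*Proof.* We identify $F$, $M$ and $N$ with their bases in $A^\circ$. Write $F=[e,e']$, and choose $c\in F\setminus E$. Let $h$ be affine with $h(e)<h(c)=0<h(e')$. Define the compact sets
$$W_1=(E\cap\{h\le0\})\cup(A^\circ\cap\{h\le h(e)/2\}),\qquad W_2=(E\cap\{h\ge0\})\cup\{0\},$$
and the convex functions
$$g_1(x)=\max_{u\in W_1}\operatorname{dist}(u,F)\,(u(x)-1),\qquad g_2(x)=\max_{u\in W_2}(u(x)-1).$$
Put $\Gamma=\operatorname{co}((W_1\setminus F)\cup W_2)$. This set has two properties:

(a) it contains every extreme point of $A^\circ$ other than $e$;

(b) for $u\in A^\circ\setminus F$, it contains all points of $(e,u]$ sufficiently near $e$.

Property (b) holds because $F$ is a face, so these points lie in $W_1\setminus F$. Taking $u=0$ in (b) and using (a), we get $\operatorname{cl}\Gamma=A^\circ$. Hence the system describes $A$.

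The function $\lambda_1g_1+\lambda_2g_2$ is the maximum of a compact family of affine functions. By separation, its affine minorants are the convex combinations of that family minus nonnegative constants. Thus $M=\Gamma$.

Since $e\in W_1$, we have $g_1\ge0$ and $g(0)=(0,-1)$. Hence $B=\{g_1\le0\}$, and
$$e\in N=\operatorname{cl}\operatorname{co}((W_1\setminus F)\cup\{0\})\subset\operatorname{co}(W_1\cup\{0\}).$$
Now $F$ is a face, $0\notin F$, and $c\notin W_1\cup W_2$. Therefore
$$F\cap N\subset\operatorname{co}(F\cap W_1)\subset\{h<0\},\qquad e'\in F\cap M=\operatorname{co}(F\cap W_2)\subset\{h>0\}.$$
The set $F\cap M$ is compact, so $F$ is broken.

A ridge not containing $e$ lies in $M$ by (a). For a ridge $[e,u]\ne F$, properties (a) and (b) give $(e,u]\subset M$, while $e\in N$. Every other ridge therefore lies in $S$ and is not broken. □

Theorems 3.7 and 5.1 together show when min-max duality for convex objectives implies strong duality.

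**Corollary 5.2.** *Let $A\subset\mathbb R^n$ be closed and convex with interior points. S-BCQ implies S-CCCQ for every finite system of convex inequalities describing $A$ if and only if each essential ridge lies in $P_x$ for some $x\in A$.*

**Remark 5.3.** In the plane this condition always holds. An edge of $A^\circ$ that misses $0$ lies on a supporting line $\{v\mid v(x)=1\}$, and then $x\in A$. Thus the infinite index sets in Examples 4.7, 4.9 and 4.11 of [17] are unavoidable.

In $\mathbb R^3$ the condition can fail. Let
$$A=\{x\mid x_1+e^{x_3}\le0,\ x_2+e^{x_3}\le0\}.$$
The coefficient of $x_3$ is nonnegative on $P$ and vanishes exactly on $\operatorname{cone}\{x_1,x_2,-1\}$. Hence $\operatorname{cone}\{x_1,x_2\}$ is a ridge. It is essential by (4.1), and it lies in no $P_x$.

Next we compare with Lagrange duality, for $A\subset\mathbb R^n$ with interior points. Since $M$ is convex, CCCQ is decided on the extreme rays of $P$. If $A\ne\mathbb R^n$, the description $\operatorname{dist}(x,A)^2\le0$ violates CCCQ by (3.1). Table 1 collects the conclusions.

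| duality | constraints | faces of $P$ that decide duality | sets needing no qualification |
|---|---|---|---|
| Lagrange | finitely many convex | dimension $1$ | only $\mathbb R^n$ |
| surrogate | finitely many convex | essential ridges | those with $(R_2)$ |
| surrogate | two quasiconvex | dimension at most $2$ | those with $(R_2)$ |
| surrogate | $k\ge3$ quasiconvex | dimension at most $2$ is not enough | those with $(R_k)$ |

Table 1. Continuous inequality systems in $\mathbb R^n$ with $\operatorname{int}A\ne\emptyset$

We close with examples that illustrate the results and their limits.

**Example 5.4** (Polyhedra). For a full-dimensional polyhedron, the ridges are the cones $P_x$ with $x$ in the relative interior of an $(n-2)$-dimensional face. Over a nice cone, S-CCCQ is therefore equivalent to S-BCQ at one such point of each of these faces.

For instance, let $a,b>0$, and describe $-\mathbb R^2_+$ by
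$$(x_1)_+^2+(x_1+ax_2)_+^2\le0,\qquad x_1+bx_2\le0,\qquad x_2\le0.$$
On the only ridge, the cones (3.1) are $\operatorname{cone}\{(1,0),(1,a)\}$ and $\operatorname{cone}\{(1,b),(0,1)\}$. Thus S-CCCQ holds exactly when $b\le a$, whereas CCCQ never holds.

**Example 5.5** (Spectrahedra). Let $A=\{x\in\mathbb R^n\mid G_0+\sum_ix_iG_i\succeq0\}$, where $n\ge2$, the $G_i$ are real symmetric, and $G_0\succ0$. The normal cone is a ray at each feasible point of corank one. The matrices of corank $r\ge2$ form a manifold of codimension $r(r+1)/2\ge3$. By Sard's theorem, the affine map is transversal to these manifolds for almost all data. Corollary 4.3 therefore applies to almost every such spectrahedron, and to the positive semidefinite cone itself. Every finite convex description of these sets satisfies surrogate strong duality for all usc quasiconvex objectives.

**Example 5.6** (Convexity of the constraints is needed). Let $A=\{x\in\mathbb R^3\mid\|(x_1,x_2)\|+x_3\le1\}$. Then $A^\circ=\{v\mid\|(v_1,v_2)\|\le v_3\le1\}$. Every edge of $A^\circ$ contains $0$, but its top disc is not contained in $E$. Thus $(R_2)$ holds and $(R_3)$ fails.

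Surrogate duality holds for every finite convex description of $A$. For each $k\ge3$, it fails for some description by $k$ quasiconvex inequalities. In that description $S$ still contains every face of $P$ of dimension at most two, by (4.1). Hence Theorem 3.4 does not extend to three constraints.

**Example 5.7** (Theorem 3.7 needs finite dimension). Let $X=c\times\mathbb R$, where $c$ is the space of convergent sequences. Put
$$g_1(y,t)=\max\{(\lim_jy_j)_+,\ \sup_j2^{-j}(y_j)_+\},\qquad g_2(y,t)=t.$$
The feasible set $\{y\le0,\ t\le0\}$ has interior points. Each ridge is generated by two of the functionals $y_j$, $\lim_jy_j$ and $t$. It therefore lies in $M$, and S-RCQ holds.

The valid inequality $p=\sum_jj^{-2}y_j+t$ is not in $N$, since $t$ is free on $B$. It is not in $M$ either, since evaluation at the unit sequences would give $j^{-2}\le\lambda_12^{-j}$ for all $j$. Hence S-CCCQ fails.

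## References

[1] P. Albano and P. Cannarsa, Structural properties of singularities of semiconcave functions, *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* 28 (1999) 719–740.

[2] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[3] L.E. Dubins, On extreme points of convex sets, *J. Math. Anal. Appl.* 5 (1962) 237–244.

[4] F. Glover, A multiphase-dual algorithm for the zero-one integer programming problem, *Oper. Res.* 13 (1965) 879–919.

[5] M.A. Goberna, V. Jeyakumar and M.A. López, Necessary and sufficient constraint qualifications for solvability of systems of infinite convex inequalities, *Nonlinear Anal.* 68 (2008) 1184–1194.

[6] H.J. Greenberg and W.P. Pierskalla, Surrogate mathematical programming, *Oper. Res.* 18 (1970) 924–939.

[7] V. Jeyakumar, Constraint qualifications characterizing Lagrangian duality in convex optimization, *J. Optim. Theory Appl.* 136 (2008) 31–41.

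[8] C. Li, K.F. Ng and T.K. Pong, Constraint qualifications for convex inequality systems with applications in constrained optimization, *SIAM J. Optim.* 19 (2008) 163–187.

[9] D.G. Luenberger, Quasi-convex programming, *SIAM J. Appl. Math.* 16 (1968) 1090–1095.

[10] D.G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[11] G. Pataki, On the closedness of the linear image of a closed convex cone, *Math. Oper. Res.* 32 (2007) 395–412.

[12] G. Pataki, On the connection of facially exposed and nice cones, *J. Math. Anal. Appl.* 400 (2013) 211–221.

[13] J.P. Penot and M. Volle, Surrogate programming and multipliers in quasi-convex programming, *SIAM J. Control Optim.* 42 (2004) 1994–2003.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014. (General reference for faces, polars and singular points.)

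[16] S. Suzuki and D. Kuroiwa, Necessary and sufficient constraint qualification for surrogate duality, *J. Optim. Theory Appl.* 152 (2012) 366–377.

[17] S. Suzuki and D. Kuroiwa, A constraint qualification characterizing surrogate duality for quasiconvex programming, *Pac. J. Optim.* 12 (2016) 87–100.

[18] H. Wolkowicz, Geometry of optimality conditions and constraint qualifications: the convex case, *Math. Programming* 19 (1980) 32–60.
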